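# Returns to Scale and the Optimality of Affine Contracts under a Known Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve a distributionally robust principal agent problem in which the principal knows two things about the agent's technology: the mean across types of the output at full effort, and a lower bound $\alpha$ on returns to scale. For every $\alpha>0$, an optimal contract consists of a quota, a bonus, and a declining commission determined by an iterative differential equation. Every optimal contract contains such a strictly concave segment. The worst-case optimality ratio of affine contracts is exactly $\max\{1-\alpha,0\}$. In particular, affine contracts secure no constant fraction of the maximal payoff when the surplus function is convex, although they are optimal when it is concave. This reverses the ranking suggested by Zhang (2023). When the mean surplus $\varepsilon$ at full effort is small, the maximal payoff has order $\varepsilon^2$, $\varepsilon^{3/2}$ or $\varepsilon$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. We find the constant in each case.

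## 1 Introduction

A principal (she) posts a contract $w$ that maps output to a nonnegative payment. An agent (he) privately knows his technology type, which is a production function $g$. He chooses an effort cost $c\in[0,1]$, produces $y=g(c)$, and is paid $w(y)$. Let $\Pi(w,g)$ be the principal's resulting payoff $y-w(y)$. The two decision problems are

$$\text{Principal's Problem:}\qquad \sup_{w\in\mathcal W}\ \inf_{G\in\mathcal G}\ \mathbb E_{g\sim G}\,[\Pi(w,g)],\tag{1}$$

$$\text{Agent's Problem:}\qquad \max_{c\in[0,1]}\ w(g(c))-c.\tag{2}$$

Here $\mathcal W$ is a contract family and $\mathcal G$ is an ambiguity set of type distributions. This is the basic model of Zhang (2023), with the cost of full effort normalized to 1 for all types.

**The Principal's Information.** We call $Y=g(1)$ the *peak output* of a type. The principal knows a type space $T$ and the mean peak output $\mu>1$. Thus $\mathcal G$ consists of the distributions on $T$ with $\mathbb E_G[Y]=\mu$.

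**Returns to Scale.** A type has *returns to scale at least $\alpha$* if $g(c)/c^\alpha$ is nondecreasing. For differentiable $g$, this says that the elasticity $cg'(c)/g(c)$ is at least $\alpha$. Convex production functions satisfy the condition with $\alpha=1$. Concavity implies no positive lower bound.

**The Question.** Zhang shows that a convex surplus function $g(c)-c$ makes affine contracts optimal when the type is known, and also in a purely robust problem with a bottleneck type. A concave surplus function generally does not. He concludes that decreasing marginal cost favors affine contracts. His summary tables have a column for a known mean of $G$, but the optimality result in that column comes from Dütting et al. (2019). There the mean is taken over noise realized *after* the agent acts. We ask what happens when the mean is taken over types, which the agent learns *before* he acts. Does convexity still favor affine contracts, and if not, what replaces them?

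### 1.1 Relationship to the Literature

Carroll (2015) proves that linear contracts are worst-case optimal when the principal knows only some of the agent's actions. With one known action of cost 1 and mean output $\mu$, his guarantee is $(\sqrt\mu-1)^2$. Dütting et al. (2019) prove optimality when each action's mean output is known. Li and Wang (2024) allow further restrictions on the output distributions, and Zuo (2026) allows several tasks. The closest timing to ours is in Carroll and Meng (2016), whose agent observes a mean-zero additive shock before choosing effort. They also obtain a foundation for linear contracts. Our result for concave surplus (Proposition 2) is a variant of these results, which we include for comparison. Our main results concern $\alpha>0$, where linearity fails.

Restrictions on nature are known to produce other contract forms. Antić (2014) obtains mixtures of debt and equity from a lower bound on output distributions. Quota contracts arise in Bayesian models such as Oyer (2000). We restrict the relation between effort and output instead, and we determine the exact loss from affine contracts as the restriction varies.

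In robust screening, Carrasco et al. (2018, 2019) study moment conditions on a scalar type. We borrow their method of bounding the ex post payoff below by an affine function of the type. Our type is a whole function, and the moment condition constrains only one of its values. Bergemann et al. (2025) also allow an unknown cost function. They show that constant-share rules maximize a competitive ratio against the first best, and we share with them the device of rationalizing an output by a cost curve tangent to the contract. Our other tools, monotone iteration and comparison at a touching point, are standard in differential equations.

### 1.2 Contributions

1. **The optimal contract.** For every $\alpha>0$ and $\mu>1$ we solve (1) over all contracts (Theorem 1). No contract with finitely many affine pieces is optimal.
2. **A tight optimality ratio.** Affine contracts earn $(\sqrt\mu-1)^2$ whatever the value of $\alpha$. The infimum over $\mu$ of their optimality ratio is $\max\{1-\alpha,0\}$ (Theorem 2).
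3. **Sharp rates.** We determine the maximal payoff as $\mu\downarrow1$ and as $\mu\to\infty$ (Theorem 3). In the second limit the optimal contract gives up order $\log\mu$ of the mean output, while affine contracts give up order $\sqrt\mu$.

## 2 A Framework to Compute the Maximal Payoff under a Known Mean

**Assumption 1 (Types).** A type is a continuous, strictly increasing function $g$ on $[0,1]$ with $g(0)=0$ and $Y=g(1)>1$. Its cost function is $C=g^{-1}:[0,Y]\to[0,1]$. There is no upper bound on $Y$.

**Assumption 2 (Contracts).** A contract is an upper semicontinuous function $w:\mathbb R_+\to\mathbb R_+$. The agent breaks ties in the principal's favor.

**Assumption 3 (Ambiguity).** $\mathcal G$ is the set of finitely supported distributions on $T$ with $\mathbb E_G[Y]=\mu$.

Finite support only avoids measurability questions (see Section 3.3).

**Definition 1.** $T_\alpha$ is the set of types with returns to scale at least $\alpha\ge0$. $T_{\rm cvx}$ and $T_{\rm ccv}$ are the sets of types whose surplus function $g(c)-c$ is nondecreasing and, respectively, convex or concave.

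The last two are Zhang's classes, without the differentiability requirement. Note that $T_{\rm cvx}\subset T_1$.

**Definition 2.** Let $P(w)=\inf_{G\in\mathcal G}\mathbb E_G[\Pi(w,g)]$. The *maximal payoff* $V(\mu)$ is the supremum of $P$ over all contracts, and $A(\mu)$ is its supremum over affine contracts. The *optimality ratio* of affine contracts is $A(\mu)/V(\mu)$.

**Definition 3.** A contract $w$ *secures* $(\lambda,a)$ if $\Pi(w,g)\ge\lambda(Y-a)$ for every $g\in T$. In that case $P(w)\ge\lambda(\mu-a)$.

We use two elementary facts throughout. First, the principal's payoff is the realized surplus minus the agent's utility, and that utility is nonnegative. Second, replacing $w$ by its running maximum $\max_{z\le y}w(z)$ changes neither the best responses nor the payments at them, because $C$ is strictly increasing. The running maximum is nondecreasing and right-continuous.

### 2.1 General Results

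Fix $\alpha>0$. Unless stated otherwise, either $T=T_\alpha$, or $\alpha=1$ and $T=T_{\rm cvx}$. Put

$$\lambda_0=\max\{1-1/\alpha,\,0\},\qquad \Lambda=(\lambda_0,1),\qquad b_\lambda=\frac1{\alpha(1-\lambda)}.$$

Then $b_\lambda>1$ for $\lambda\in\Lambda$. We drop the subscript from $a_\lambda$ and $b_\lambda$ when $\lambda$ is fixed.

**Theorem 1.** *For each $\lambda\in\Lambda$ there are a quota $a_\lambda\in(1,b_\lambda)$ and a contract $w_\lambda$ with the following properties.*

*(a) The contract pays $0$ below $a$ and $1$ at $a$. It is $C^1$ on $[a,\infty)$, strictly concave on $[a,b]$, and affine with slope $1-\lambda$ on $[b,\infty)$. With $\phi(y)=a+(y-w_\lambda(y))/\lambda$, it satisfies*

$$\alpha y\,w_\lambda'(y)+w_\lambda(\phi(y))-w_\lambda(y)=\max\{1,\,y/b\},\qquad y\ge a.\tag{3}$$

*(b) For every $\mu>1$,*

$$V(\mu)=\max_{\lambda\in\Lambda}\ \lambda(\mu-a_\lambda),\tag{4}$$

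*and $w_\lambda$ is optimal for every maximizer $\lambda$.*

*(c) Every optimal contract coincides with $w_\lambda$ on $(a_\lambda,b_\lambda)$ for some maximizer $\lambda$.*

Equation (3) has a direct interpretation. Output $y$ meets the principal's target $\lambda(Y-a)$ exactly when $Y\le\phi(y)$, so types with higher peaks must not stop at $y$. An agent who stops at $y$ has marginal cost at least $w'(y)$. By the bound on returns to scale, he has then already spent at least $\alpha yw'(y)$. Full effort costs him at most $1-\alpha yw'(y)$ more, and the contract pays just this amount for moving from $y$ to $\phi(y)$.

We prove the theorem through five lemmas.

**Lemma 1.** *(a) If $P(w)>0$, then $w$ secures some $(\lambda,a)$ with $0<\lambda\le1$, $a\ge1$ and $P(w)=\lambda(\mu-a)$. This also holds for $T=T_{\rm ccv}$.*

*(b) If a nondecreasing contract $w$ secures $(\lambda,a)$ with $\lambda>0$ and $a\ge1$, then $w(a)\ge1$.*

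*Proof.* Let $\beta=\max\{1,\alpha\}$, or $\beta=1$ if $T=T_{\rm ccv}$.

(a) For $m>1$, let $f(m)$ be the worst-case payoff of $w$ when the mean is $m$. Mixing distributions shows that $f$ is convex. The type $mc^\beta$ has surplus at most $m-1$, so $f(m)\le m-1$. Since $f(\mu)$ is finite, $f$ is finite on $(1,\infty)$ and has a supporting line $\ell$ at $\mu$. The inequalities $\ell(m)\le m-1$ and $\ell(\mu)>0$ force $\ell(m)=\lambda(m-a)$ with $0<\lambda\le1$ and $a\ge1$. Finally, $\Pi(w,g)\ge f(Y)\ge\ell(Y)$.

(b) Suppose $w(Y)<1$ for some $Y>a$. For $N\ge\beta$, the type $g(c)=c^\beta+(Y-1)c^N$ belongs to $T$. His effort satisfies $c\le w(Y)$, so $\Pi(w,g)\le g(c)-c\le(Y-1)w(Y)^N$. For large $N$ this is less than $\lambda(Y-a)$, a contradiction. Now let $Y\downarrow a$. ∎

**Lemma 2 (Construction).** *For $\lambda\in\Lambda$, there exist $a$ and $w_\lambda$ as in Theorem 1(a) such that:*

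*(i) $y<\phi(y)<b$ on $[a,b)$, $\phi(y)=y$ on $[b,\infty)$, and $\phi'>0$ on $[a,\infty)$;*

*(ii) on $[a,\infty)$ we have $1-\lambda\le w_\lambda'<1$, and also $w_\lambda'\le1-(1-\alpha)\lambda$ if $\alpha\le1$.*

*Proof.* Let $\Psi$ be the set of convex functions $\psi$ on $[1,\infty)$ that equal the identity on $[b,\infty)$ and have all slopes at least $\max\{1-\alpha,0\}$. Each $\psi\in\Psi$ is nondecreasing and 1-Lipschitz, and $y\le\psi(y)\le\max\{y,b\}$. With $k=(1+\lambda)/(\alpha\lambda)$, define

$$S_\psi(u)=(1-u/b)^++\lambda\big(\psi(\psi(u))-u\big),\qquad
(\Gamma\psi)(y)=y+\frac1{\alpha\lambda}\int_1^\infty S_\psi(yr)\,r^{-k-1}\,dr.\tag{5}$$

The function $S_\psi$ is convex, nonnegative, and zero on $[b,\infty)$. Hence $\chi=\Gamma\psi$ is convex and equals the identity on $[b,\infty)$. Substituting $u=yr$ and differentiating shows that $\chi$ is $C^1$, with

$$\alpha\lambda y\,(\chi'(y)-1)=(1+\lambda)(\chi(y)-y)-S_\psi(y).\tag{6}$$

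Also, $\Gamma$ preserves the pointwise order on $\Psi$.

**Claim: if $\psi\in\Psi$ and $\chi=\Gamma\psi\ge\psi$, then $\chi\in\Psi$.** Only the slope bound needs proof. If $\alpha\le1$, then $k>1$ and the slopes of $S_\psi$ are at least

$$-1/b-\lambda\big(1-(1-\alpha)^2\big)=-\alpha^2\lambda(k-1).$$

By (5), $\chi'\ge1-\alpha(k-1)\int_1^\infty r^{-k}dr=1-\alpha$.

If $\alpha>1$, we use that $\psi(y)-y$ is nonincreasing. This gives $\psi(\psi(y))-y\le2(\psi(y)-y)\le2(\chi(y)-y)$. On $[1,b]$, equation (6) then yields

$$\alpha\lambda y\chi'(y)\ge\alpha\lambda y+(1-\lambda)(\chi(y)-y)-1+y/b\ge\alpha y-1\ge0.$$

This proves the claim.

Start from $\psi_0(y)=y$ and set $\psi_{n+1}=\Gamma\psi_n$. By induction the sequence is nondecreasing and stays in $\Psi$. It therefore converges uniformly to some $\phi\in\Psi$ with $\Gamma\phi=\phi$.

The term $\int_1^\infty(1-yr/b)^+r^{-k-1}dr$ has derivative $-b^{-1}\int_1^{b/y}r^{-k}dr$, which is strictly increasing on $[1,b]$. So $\phi$ is strictly convex on $[1,b]$. It follows that $y<\phi(y)<b$ on $[1,b)$ and that $\phi'>0$ on $(1,\infty)$.

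Let $a\in(1,b)$ be the unique solution of

$$a-1=\lambda(\phi(a)-a).\tag{7}$$

Set $w_\lambda(y)=0$ for $y<a$, and $w_\lambda(y)=y-\lambda(\phi(y)-a)$ for $y\ge a$. Then (7) says that $w_\lambda(a)=1$, and (6) with $\chi=\psi=\phi$ rearranges to (3). The remaining properties follow from $w_\lambda'=1-\lambda\phi'$. ∎

From now on, $a_\lambda$ and $w_\lambda$ denote the objects just constructed.

**Lemma 3 (Guarantee).** *Let $\lambda>0$ and $a\ge1$. Suppose that $w=0$ on $[0,a)$, that $w(a)=1$, and that $w$ is $C^1$ and strictly increasing on $[a,\infty)$. Put $\phi(y)=a+(y-w(y))/\lambda$. If*

$$\phi(y)\ge y\quad\text{and}\quad \alpha yw'(y)+w(\phi(y))-w(y)\ge1\qquad\text{for all }y\ge a,$$

*then $w$ secures $(\lambda,a)$. In particular, $w_\lambda$ secures $(\lambda,a_\lambda)$.*

*Proof.* A type with $Y\le a$ produces $0$ or $a$, and the principal's payoff is nonnegative. A type with $Y>a$ gets positive utility from full effort, so he produces some $y\in[a,Y]$. The principal receives $\lambda(\phi(y)-a)$, so we must show that $\phi(y)\ge Y$. This is clear if $y=Y$.

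Suppose $y<Y$. Since $C(z)/z^{1/\alpha}$ is nonincreasing, optimality of $y$ gives, for $z\in(y,Y]$,

$$w(z)-w(y)\le C(z)-C(y)\le C(y)\big((z/y)^{1/\alpha}-1\big).$$

Dividing by $z-y$ and letting $z\downarrow y$ gives $C(y)\ge\alpha yw'(y)$. The agent weakly prefers $y$ to $Y$, so

$$w(Y)-1\le w(y)-\alpha yw'(y)\le w(\phi(y))-1.$$

Hence $Y\le\phi(y)$. ∎

For example, take convex surplus and $\mu=2$. The contract that pays $0$ below $4/3$, and $1+(y-4/3)/2$ from there on, satisfies Lemma 3 with $\lambda=1/2$. It guarantees $1/3$. We will see that affine contracts guarantee only $(\sqrt2-1)^2\approx0.172$.

**Lemma 4 (Comparison).** *Let $\lambda\in\Lambda$. If a contract $w$ secures $(\lambda,a')$ with $1\le a'\le a_\lambda$, then $a'=a_\lambda$ and $w=w_\lambda$ on $(a_\lambda,b_\lambda)$.*

*Proof.* We may replace $w$ by its running maximum. Indeed, if the running maximum equals the strictly increasing function $w_\lambda$ on $(a,b)$, then so does $w$. We first construct types that stop at or below a prescribed output. We then apply them at the point where $w-w_\lambda$ is largest.

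**Claim 1: test types.** *Let $K(z)=(z/t)^{1/\alpha}$, where $1<x\le t\le Y$ and $K'(x)\le1$. Suppose that either $x=Y$, or*

$$w(x)-K(x)>w(z)-K(z)\ \text{ for all } z\in(x,Y],\quad\text{and}\quad w(x)-K(x)>w(Y)-1.\tag{8}$$

*Then $x-w(x)\ge\lambda(Y-a')$.*

For $N\ge\max\{1,\alpha\}$, consider $g(c)=\max\{tc^\alpha,Yc^N\}$. This type lies in $T_\alpha$, and in $T_{\rm cvx}$ if $\alpha=1$. Its peak output is $Y$ and its cost function is $C(z)=\min\{K(z),(z/Y)^{1/N}\}$.

If $x=Y$, then $C=K$. Otherwise, by (8) we can choose $N$ so large that

$$(x/Y)^{1/N}>K(x)+w(Y)-w(x).$$

Then $C=K$ on $[0,x]$, because $(z/Y)^{1/N}/K(z)$ is nonincreasing and exceeds 1 at $x$. For $z\in(x,Y]$, both $w(z)-K(z)$ and $w(z)-(z/Y)^{1/N}$ are less than $w(x)-K(x)$.

In either case the agent produces at most $x$ and obtains utility at least $w(x)-K(x)$. On $[0,x]$, the surplus $z-K(z)$ is largest at $x$. For $\alpha\le1$, this holds because the surplus is concave and $K'(x)\le1$. For $\alpha>1$, it holds because the surplus is convex, zero at $0$, and positive at $x$. Therefore $\Pi(w,g)\le x-w(x)$, which proves the claim.

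**Claim 2: tangent cost curves.** *For $y\in[a,b]$, let $\sigma(y)=\alpha y^{1-1/\alpha}w_\lambda'(y)$, $K_y(z)=\sigma(y)z^{1/\alpha}$, and $t(y)=\sigma(y)^{-\alpha}$. Then $\sigma$ is strictly decreasing. The derivative of $w_\lambda-K_y$ is positive on $[a,y)$, zero at $y$, and negative on $(y,b]$. Moreover,*

$$w_\lambda(y)-K_y(y)=w_\lambda(\phi(y))-1.\tag{9}$$

*Finally, $y<t(y)<\phi(y)$ for $y<b$, and $t(b)=b$.*

Equation (9) restates (3). It gives $\sigma(y)=y^{-1/\alpha}[1+w_\lambda(y)-w_\lambda(\phi(y))]$. Thus $\sigma$ is $C^1$, and using (3) again,

$$\sigma'(y)=-y^{-1/\alpha}\,w_\lambda'(\phi(y))\,\phi'(y)<0.$$

The sign pattern follows from $(w_\lambda-K_y)'(z)=(\sigma(z)-\sigma(y))z^{1/\alpha-1}/\alpha$.

For $y<b$, (9) gives $K_y(y)<1$. The sign pattern and (9) give $w_\lambda(\phi(y))-K_y(\phi(y))<w_\lambda(\phi(y))-1$, so $K_y(\phi(y))>1$. For $y=b$, (9) gives $K_b(b)=1$. Since $K_y(t(y))=1$, the claim follows.

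**Claim 3: $a'=a$, and $w\le w_\lambda$ on $[a,b]$ with equality at $a$.**

By upper semicontinuity, $w-w_\lambda$ attains its maximum $M$ over $[a,b]$ at some point $x$. Lemma 1(b) gives $M\ge w(a)-1\ge0$. We apply Claim 1 with $K=K_x$, noting that $K'(x)=w_\lambda'(x)<1$.

If $x=b$, take $Y=b=\phi(b)$. If $x<b$, take any $Y\in(t(x),\phi(x))$. We have $w\le w_\lambda+M$ on $[a,b]$, with equality at $x$, so Claim 2 gives both parts of (8). Let $Y\uparrow\phi(x)$. In both cases,

$$\lambda(\phi(x)-a')\le x-w(x)=\lambda(\phi(x)-a)-M.$$

Thus $0\le M\le\lambda(a'-a)\le0$, and the claim follows.

**Claim 4: $w=w_\lambda$ on $[a,b)$.**

Fix $b'\in(a,b)$. For $s\in[\sigma(b'),\sigma(a)]$, let $y=\sigma^{-1}(s)$ and $K=K_y$. Let $x$ be the largest maximizer of $w-K$ on $[a,b]$, and put

$$\Delta(s)=\max_{[a,b]}(w_\lambda-K)-\max_{[a,b]}(w-K).$$

By Claim 3, $\Delta\ge0$ and $\Delta(\sigma(a))=0$. Both maxima are convex Lipschitz functions of $s$, and the envelope theorem gives $-\Delta'(s)=y^{1/\alpha}-x^{1/\alpha}$ almost everywhere.

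We show that $y-x\le L\Delta$ for a constant $L$ independent of $s$. Let $\gamma=\min_{[a,b']}(\phi-t)>0$. The bound is immediate if $x\ge y$ or $\Delta\ge(1-\lambda)\gamma$. Otherwise, take any $Y$ with $t(y)<Y<\phi(y)-\Delta/(1-\lambda)$. By (9) and $w_\lambda'\ge1-\lambda$,

$$w(Y)-1\le w_\lambda(Y)-1<w_\lambda(\phi(y))-1-\Delta=w(x)-K(x).$$

The other part of (8) holds by the choice of $x$. On $[a,y]$ we also have $K'\le w_\lambda'\le w_\lambda'(a)<1$. So Claim 1 applies, and letting $Y$ rise to its upper limit gives

$$x-w(x)\ge y-w_\lambda(y)-\frac{\lambda\Delta}{1-\lambda}.$$

Substituting $w(x)=w_\lambda(y)-K(y)+K(x)-\Delta$, we obtain

$$\big(1-w_\lambda'(a)\big)(y-x)\le\big(y-K(y)\big)-\big(x-K(x)\big)\le\frac{\Delta}{1-\lambda}.$$

This proves the bound.

It follows that $-\Delta'\le L'\Delta$ almost everywhere for some constant $L'$. Then $e^{L's}\Delta(s)$ is nondecreasing, nonnegative, and zero at $\sigma(a)$. Hence $\Delta\equiv0$. Since $w\le w_\lambda$ and $y$ is the unique maximizer of $w_\lambda-K$, this forces $x=y$ and $w(y)=w_\lambda(y)$. As $b'$ was arbitrary, the proof is complete. ∎

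**Lemma 5 (The Quota).** *The function $\lambda\mapsto a_\lambda$ is lower semicontinuous on $\Lambda$ and has the following properties.*

*(i) $a_\lambda\le\dfrac1{(1-\lambda)(1+\alpha\lambda)}$. If $\alpha\le1$, then also $a_\lambda\ge\dfrac1{1-(1-\alpha)\lambda}$.*

*(ii) As $\lambda\downarrow\lambda_0$, we have $a_\lambda-1\sim\lambda^2/e$ if $\alpha=1$, and $a_\lambda-1=O((\lambda-\lambda_0)^2)$ if $\alpha>1$.*

*(iii) As $\lambda\uparrow1$, we have $\alpha\lambda a_\lambda=\log b_\lambda-\log\log b_\lambda+O(1)$.*

*Proof.* By induction, each iterate $\psi_n(y)$ is jointly continuous in $(\lambda,y)$. So $\phi(y)=\sup_n\psi_n(y)$ is lower semicontinuous in $\lambda$. For $y\ge1$, (7) shows that $a_\lambda>y$ exactly when $\lambda(\phi(y)-y)>y-1$. This is an open condition on $\lambda$, so $a_\lambda$ is lower semicontinuous.

Write $h(y)=\phi(y)-y$. This function is nonincreasing, and $h(a)=(a-1)/\lambda$. By (3) and concavity,

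$$(1-\lambda)\big(\alpha y+h(y)\big)\le1\le w_\lambda'(y)\big(\alpha y+h(y)\big),\qquad y\in[a,b].\tag{10}$$

(i) Evaluate (10) at $y=a$, where $\alpha a+h(a)=((1+\alpha\lambda)a-1)/\lambda$. The first inequality gives the upper bound. The second, combined with $w_\lambda'\le1-(1-\alpha)\lambda$, gives the lower bound.

(ii) By (5) and (7),

$$a-1=\frac1\alpha\int_1^{b/a}S_\phi(ar)\,r^{-k-1}\,dr.$$

On $[1,b]$ we have $u\le\phi(\phi(u))\le b$, so $1-u/b\le S_\phi(u)\le(1+\lambda b)(1-u/b)$.

If $\alpha>1$, then the integrand and the length of the interval are both $O(b-1)=O(\lambda-\lambda_0)$.

If $\alpha=1$, then $a=1+O(\lambda^2)$ by (i). Substitute $r=1+\lambda v$. The upper limit for $v$ tends to 1. Uniformly on the range of integration, $1-ar/b=\lambda(1-v)+O(\lambda^2)$ and $r^{-k-1}\to e^{-v}$. Hence

$$\frac{a-1}{\lambda^2}\to\int_0^1(1-v)e^{-v}\,dv=\frac1e.$$

(iii) By (3) and (10), $1/(\alpha y+a/\lambda)\le w_\lambda'(y)\le1/(\alpha y)$ on $[a,b]$. Also $w_\lambda(b)-w_\lambda(a)=\lambda a+1/\alpha-1$. Integrating gives

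$$\log\frac{\alpha b}{(\alpha+1/\lambda)a}\le\alpha\lambda a+1-\alpha\le\log\frac ba.$$

Thus $q=\alpha\lambda a$ satisfies $q+\log q=\log b+O(1)$, and (iii) follows. ∎

*Proof of Theorem 1.* Part (a) is Lemma 2. Let $J(\lambda)=\lambda(\mu-a_\lambda)$. By Lemma 3, $P(w_\lambda)\ge J(\lambda)$.

By Lemma 5, $J$ is upper semicontinuous, tends to $-\infty$ as $\lambda\uparrow1$, and tends to $\lambda_0(\mu-1)$ as $\lambda\downarrow\lambda_0$. It exceeds this last limit near $\lambda_0$, by (i) if $\alpha\le1$ and by (ii) if $\alpha>1$. So $J$ attains a maximum

$$J^*>\lambda_0(\mu-1)\ge0.\tag{11}$$

Now let $w$ be any contract with $P(w)\ge J^*$, and take $(\lambda,a')$ from Lemma 1(a). Since $a'\ge1$, (11) forces $\lambda>\lambda_0$.

If $\lambda=1$, then $w$ also secures $(\nu,a'/\nu)$ for every $\nu\in\Lambda$. Lemma 4 gives $a'\ge\nu a_\nu$, which contradicts Lemma 5(iii) as $\nu\uparrow1$.

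So $\lambda\in\Lambda$. Lemma 4 gives $a'\ge a_\lambda$, and therefore $P(w)\le J(\lambda)\le J^*$. This proves (b). Equality must hold throughout, so $\lambda$ is a maximizer and $a'=a_\lambda$. Lemma 4 then gives (c). ∎

## 3 Quantifying the Optimality Ratio of Affine Contracts under Different Surplus Functions

We will use the identity

$$\max_{0<\lambda<1}\lambda\Big(\mu-\frac1{1-\lambda}\Big)=(\sqrt\mu-1)^2,\tag{12}$$

where the maximum is attained at $\lambda=1-1/\sqrt\mu$.

### 3.1 Convex Surplus Functions and Positive Returns to Scale

We keep the type spaces of Section 2.1. Every statement for $\alpha=1$ thus covers convex surplus.

**Proposition 1.** *$A(\mu)=(\sqrt\mu-1)^2$.*

*Proof.* The lower bound is the argument of Carroll (2015), and it holds on any type space. Under $w(y)=(1-\lambda)y$, the agent's choice satisfies $(1-\lambda)y\ge(1-\lambda)Y-1$. So $w$ secures $(\lambda,1/(1-\lambda))$, and (12) applies.

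Conversely, an offset is nonnegative and does not affect behavior. It therefore suffices to consider $w(y)=\theta y$ with $P(w)>0$. Take $(\lambda,a)$ from Lemma 1(a). Since $\Pi(w,g)\le(1-\theta)^+Y$ and $Y$ is unbounded, $\lambda\le1-\theta$. Lemma 1(b) gives $a\ge1/\theta\ge1/(1-\lambda)$. Now apply (12). ∎

Affine contracts thus gain nothing from information about returns to scale. The next two theorems measure what this costs the principal.

**Theorem 2.** *For all $\alpha>0$ and $\mu>1$,*

$$1-\alpha\le\frac{A(\mu)}{V(\mu)}<1.$$

*Moreover, $\displaystyle\inf_{\mu>1}A(\mu)/V(\mu)=\max\{1-\alpha,0\}$, and the ratio tends to this value as $\mu\downarrow1$.*

**Theorem 3.** *Fix $\alpha>0$. As $\varepsilon\downarrow0$,*

$$V(1+\varepsilon)\sim\begin{cases}\dfrac{\varepsilon^2}{4(1-\alpha)},&\alpha<1,\\[3mm] \dfrac23\sqrt{\dfrac e3}\;\varepsilon^{3/2},&\alpha=1,\\[3mm] \Big(1-\dfrac1\alpha\Big)\varepsilon,&\alpha>1.\end{cases}$$

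*As $\mu\to\infty$, $\;V(\mu)=\mu-\alpha^{-1}(\log\mu-\log\log\mu)+O(1)$.*

*Proof of Theorems 2 and 3.*

**Affine contracts are never optimal.** Let $\lambda=1-1/\sqrt\mu$. If $\lambda\in\Lambda$, then $a_\lambda<1/(1-\lambda)$ by Lemma 5(i), so $V>A$. Otherwise, (11) gives $A<\lambda(\mu-1)\le\lambda_0(\mu-1)<V$.

**The ratio is at least $1-\alpha$.** Only $\alpha<1$ needs proof. Put $\nu=(1-\alpha)\lambda$. By Lemma 5(i) and (12),

$$(1-\alpha)\,\lambda(\mu-a_\lambda)\le\nu\Big(\mu-\frac1{1-\nu}\Big)\le A(\mu).$$

Maximizing over $\lambda$ gives $(1-\alpha)V\le A$.

**Small surplus.** Let $\mu=1+\varepsilon$, so that $A\sim\varepsilon^2/4$. A maximizer in (4) has $a_\lambda<1+\varepsilon$. The function $a_\lambda$ is lower semicontinuous, exceeds 1, and tends to infinity as $\lambda\uparrow1$. Hence the maximizers tend to $\lambda_0$.

- If $\alpha<1$, the previous step gives the upper bound. Lemma 5(i) gives $a_\lambda\le1+(1-\alpha)\lambda+O(\lambda^2)$, and the choice $\lambda=\varepsilon/(2(1-\alpha))$ gives the matching lower bound.
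- If $\alpha=1$, Lemma 5(ii) gives $V\sim\max_{\lambda>0}(\lambda\varepsilon-\lambda^3/e)=\frac23\sqrt{e/3}\,\varepsilon^{3/2}$.
- If $\alpha>1$, then $\lambda_0\varepsilon<V\le\lambda\varepsilon$ at a maximizer $\lambda$, and $\lambda\to\lambda_0$.

In each case $A/V\to\max\{1-\alpha,0\}$.

**Large surplus.** By (4),

$$\alpha(\mu-V)=\min_{\lambda\in\Lambda}\{\mu/b_\lambda+\alpha\lambda a_\lambda\}.$$

Choosing $b_\lambda=\mu$ and using Lemma 5(iii) bounds this above by $\log\mu-\log\log\mu+O(1)$. A minimizer therefore has $\mu/b=O(\log\mu)$, so $b\to\infty$ and Lemma 5(iii) applies to it. If $b\ge\mu$, the matching lower bound holds because $\log b-\log\log b$ is increasing for $b\ge e$. If $b<\mu$, it holds because $\mu/b+\log b\ge\log\mu$ and $\log\log b\le\log\log\mu$. ∎

### 3.2 Concave Surplus Functions

A concave technology can produce a large output almost for free. An agent who stops early may then have spent almost nothing, so the term $\alpha yw'(y)$ in (3) is lost. The free output acts like the additive shock in Carroll and Meng (2016).

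**Proposition 2.** *If $T\supseteq T_{\rm ccv}$, and in particular if $T=T_0$, then $V(\mu)=A(\mu)=(\sqrt\mu-1)^2$.*

*Proof.* The lower bound was shown in Proposition 1. For the upper bound, we may take $T=T_{\rm ccv}$ and a nondecreasing $w$ with $P(w)>0$. Let $(\lambda,a)$ be as in Lemma 1(a).

The type $g(c)=Yc$ is paid at least $w(Y)-1$, so $\lambda(Y-a)\le Y-w(Y)+1$ for all $Y>1$. Hence, for $s\in(1-\lambda,1)$, the function $w(y)-sy$ tends to $-\infty$. Let $x$ be its largest maximizer on $\mathbb R_+$. Then $w(x)\ge sx$.

For small $\eta>0$, consider the type whose marginal cost is $\eta$ on $[0,x]$ and $s$ thereafter. It lies in $T_{\rm ccv}$ and has peak output $Y=x+(1-\eta x)/s$. This agent produces at most $x$, obtains at least his utility from $x$, and has increasing surplus. Therefore

$$\lambda(Y-a)\le\Pi(w,g)\le x-w(x)\le(1-s)x\le\lambda x.$$

So $a\ge(1-\eta x)/s$. Letting $\eta\downarrow0$ and then $s\downarrow1-\lambda$ shows that $\lambda<1$ and $a\ge1/(1-\lambda)$. Now apply (12). ∎

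### 3.3 Generalizations

**Distributions.** Our guarantees hold type by type, and our upper bounds use only finitely supported distributions. The values are therefore unchanged if $\mathcal G$ contains all distributions for which the expectations are defined. They are also unchanged if the principal knows only that $\mathbb E_G[Y]\ge\mu$.

**Effort Capacity.** If full effort costs $\bar c$, rescaling gives the maximal payoff $\bar c\,V(\mu/\bar c)$. The guarantees use only $C(Y)\le\bar c$, so a common upper bound on the cost of full effort is enough.

**Ties and Menus.** Every bound above applies to all best responses, so the tie-breaking rule is immaterial. A finite menu of contracts is equivalent to its pointwise maximum, so finite menus do not raise $V$.

## 4 The Landscape of Affine Contract Performance under a Known Mean

Table 1 collects the results. The affine payoff is $(\sqrt\mu-1)^2$ in every row, so the rows differ only in what other contracts can achieve.

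| Type space | $V(1+\varepsilon)$ as $\varepsilon\downarrow0$ | $\mu-V(\mu)$ as $\mu\to\infty$ | Affine optimal? | Worst ratio |
|---|---|---|---|---|
| Concave surplus, or $\alpha=0$ | $\varepsilon^2/4$ | $2\sqrt\mu$ | always | $1$ |
| $0<\alpha<1$ | $\varepsilon^2/(4(1-\alpha))$ | $\alpha^{-1}\log\mu$ | never | $1-\alpha$ |
| Convex surplus, or $\alpha=1$ | $\frac23\sqrt{e/3}\,\varepsilon^{3/2}$ | $\log\mu$ | never | $0$ |
| $\alpha>1$ | $(1-1/\alpha)\,\varepsilon$ | $\alpha^{-1}\log\mu$ | never | $0$ |

*Table 1: Leading terms of the maximal payoff, and the infimum over $\mu$ of the optimality ratio.*

**Adjustability Gap and Information Rent.** Zhang bounds the optimality gap $V-A$ by the sum of an adjustability gap and an information rent. That sum is the full-information payoff minus $A$. On both $T_{\rm cvx}$ and $T_{\rm ccv}$ the full-information payoff is $\mu-1$, so the bound equals $2(\sqrt\mu-1)$ on both. For convex surplus, Theorem 3 shows that it is asymptotically exact as $\mu\to\infty$. For concave surplus, the true gap is zero. In neither case does the bound vanish, so the zero entries in Zhang's known-mean column do not carry over to a mean taken across types.

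**Bottleneck Types.** With a common cost of full effort, every finite set of convex types contains one that is both least productive and least efficient. Zhang's theorem then makes affine contracts optimal in the purely robust problem, where only that type matters. Under a known mean, the principal's guarantee also depends on the productive types. Convexity lets her motivate them with a declining commission, which an affine contract cannot offer.

## 5 Conclusion

When the principal knows the mean peak output, affine contracts are optimal if returns to scale are unrestricted, and they lose optimality under any positive lower bound $\alpha$. A quota contract with a declining commission takes their place. The worst-case optimality ratio of affine contracts is then $\max\{1-\alpha,0\}$, which is zero for convex surplus.

### 5.1 Future Research

Our results concern deterministic output and deterministic contracts. Ambiguous output noise favors affine contracts (Dütting et al., 2019), so it would be useful to know how much noise removes the advantage of the quota contract. Randomization helps in Carroll's model (Kambhampati et al., 2025), and we have not determined its value here. Finally, a known variance would replace the affine target $\lambda(Y-a)$ by a quadratic one, for which the construction in Lemma 2 would need a new argument.
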